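# Distributed Multi-Armed Bandits Without Synchronization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the distributed bandit problem with heterogeneous rewards, each of $N$ agents sees biased rewards, and the true mean of an arm is the average of its local means. Existing distributed algorithms force the agents to sample each arm about equally often. This paper asks whether that is needed and what it costs. We analyze an upper confidence bound (UCB) algorithm that averages reward estimates and does nothing to coordinate sampling. Each agent $i$ selects a number $\nu_i>0$. If $\sum_i\nu_i\le N^2$, then on every uniformly strongly connected sequence of directed graphs, its regret is asymptotically the single-agent Gaussian Lai–Robbins regret divided by $\nu_i$. For Gaussian rewards the condition is sharp: no consistent algorithm, even a centralized one, achieves gains outside this region, and outside it the proposed algorithm has polynomial regret with an explicit exponent. Forced synchronization can therefore cost a factor approaching $N$. Agents with equal parameters are shown to synchronize by themselves on every sample path.**

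## I. Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among arms with unknown reward distributions and is judged by its regret against the best arm. Lai and Robbins [1] identified the best possible coefficient of $\log T$ in the regret, and UCB algorithms [2] attain logarithmic regret by adding a confidence width to each empirical mean; see [3]. When several agents face the same distributions, distributed averaging lets them share the cost of exploration [4], [5].

The heterogeneous problem of [6], [7] is different. An arm's true mean is the average of the agents' local means, so one agent's samples cannot replace another's. An agent who neglects an arm spoils everyone's estimate of it. All distributed algorithms that we know for this problem respond by synchronizing the sample counts. The UCB algorithms of [6]–[9] propagate counters and order a lagging agent to catch up. The elimination algorithms of [10], [11] sample surviving arms evenly, and [12] uses balanced blocks. For rewards in $[0,1]$, the best bounds on individual regret have order $\log T/(N\Delta_k)$ for an arm with gap $\Delta_k$ [10], [11]. In [11] the constant is $64$, and there is a further network-dependent multiple of $\log T$.

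The algorithm of Zhu and Liu [7] gives a reason to question this practice. To avoid global information, it lets each agent scale its confidence width by its own number of neighbors, so that well-connected agents should explore less. Its catch-up rule, however, makes all agents explore equally. What happens if the catch-up rule is deleted?

We show that each agent's regret coefficient is then determined by its own width, provided that the widths satisfy one joint inequality. For Gaussian rewards, this inequality describes exactly what a centralized algorithm can achieve. For rewards in $[0,1]$ and equal widths, we obtain the coefficient $1/(2N\Delta_k)$, with no network-dependent multiple of $\log T$. With unequal widths, the center of a star obtains a coefficient of order $1/(N^2\Delta_k)$ using only local information. We also show that the degree-dependent bound stated in [7, Theorem 1] fails on stars, and that its logarithmic coefficient becomes valid once the catch-up rule is deleted.

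The closest work on unequal sampling is [13]. There a central server computes allocations for a phased elimination algorithm, which is optimal up to logarithmic factors. Our lower bound for arbitrary algorithms is the standard change of measure used in [13], rewritten for individual regrets. What is new, to our knowledge, is that the whole region is attained with exact constants by a distributed index rule in which no agent is told any other agent's sample counts.

## II. Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. At time $t\in\{0,1,\dots\}$, communication follows a directed graph $\mathbb G(t)$ with a self-arc at every vertex. An arc $(j,i)$ means that $i$ hears $j$, and $\mathcal N_i(t)$ is the set of such $j$. We assume that the sequence is *uniformly strongly connected*: for some $l$, unknown to the agents, the union of any $l$ consecutive graphs is strongly connected.

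Let $W(t)=[w_{ij}(t)]$ be column stochastic, with $w_{ij}(t)\ge w>0$ for $j\in\mathcal N_i(t)$ and $w_{ij}(t)=0$ otherwise. The doubly stochastic weights of [7] qualify. So does the choice in which each sender uses the reciprocal of its out-degree.

The successive pulls of arm $k$ by agent $i$ return i.i.d. rewards that have mean $\mu_{i,k}$ and are $\sigma_i^2$ sub-Gaussian, where $\sigma_i>0$ is known to agent $i$. These sequences are mutually independent. For rewards in $[0,1]$ we take $\sigma_i=1/2$. The true means are
$$\mu_k=\frac1N\sum_{i=1}^N\mu_{i,k},\qquad \mu_1\ge\dots\ge\mu_M,$$
and we assume $\mu_1>\mu_M$. Put
$$\Delta_k=\mu_1-\mu_k,\qquad \Delta=\min_{k:\Delta_k>0}\Delta_k,\qquad H=\sum_{k:\Delta_k>0}\frac1{\Delta_k}.$$

Each agent pulls every arm once at time $0$, and one arm $a_i(t)$ at each time $t\ge1$. Let $n_{i,k}(t)$ count its pulls of arm $k$ through time $t$. Its regret is
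$$R_i(T)=\sum_k\Delta_k\,\mathbf E\big(n_{i,k}(T)-1\big).$$

An isolated agent who observed the true means in Gaussian noise of variance $\sigma_i^2$ would have optimal regret $(2\sigma_i^2H+o(1))\log T$. Accordingly, we say that agent $i$ *achieves gain* $\nu_i>0$ if
$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\frac{2\sigma_i^2H}{\nu_i}.$$
For a vector of gains, define
$$\Gamma=\frac1{N^2}\sum_{i=1}^N\nu_i .$$

## III. Algorithm

Let $\hat\mu_{i,k}(n)$ be the average of agent $i$'s first $n$ rewards from arm $k$, and let $\bar x_{i,k}(t)=\hat\mu_{i,k}(n_{i,k}(t))$. Set
$$L(t)=\log(t+3),\qquad f(t)=L(t)+2\log L(t)+2,\qquad h(t)=\sqrt{8\log(5L(t))}.$$
Agent $i$ selects $\nu_i>0$ and uses the widths
$$C_{i,k}(t)=\frac{b_i(t)}{\sqrt{n_{i,k}(t)}},\qquad b_i(t)=\sigma_i\left(\sqrt{\frac{2f(t)}{\nu_i}}+h(t)\right).\tag{1}$$
Thus $b_i$ is increasing and $b_i(t)^2/\log t\to2\sigma_i^2/\nu_i$. Algorithm 1 is the following procedure.

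**Initialization:** Agent $i$ pulls each arm once and sets $v_i(0)=1$ and $y_{i,k}(0)=z_{i,k}(0)=\bar x_{i,k}(0)$. It then repeats three steps for $t=0,1,\dots$.

1) **Decision Making:** Pull an arm
$$a_i(t+1)\in\arg\max_k\{z_{i,k}(t)+C_{i,k}(t)\},$$
breaking ties by any fixed rule.

2) **Transmission:** Send $w_{ji}(t)v_i(t)$ and $w_{ji}(t)y_{i,k}(t)$, for all $k$, to each out-neighbor $j$.

3) **Updating:**
$$\begin{aligned}
y_{i,k}(t+1)&=\sum_jw_{ij}(t)y_{j,k}(t)+\bar x_{i,k}(t+1)-\bar x_{i,k}(t),\\
v_i(t+1)&=\sum_jw_{ij}(t)v_j(t),\\
z_{i,k}(t+1)&=y_{i,k}(t+1)/v_i(t+1).
\end{aligned}$$

Division by $v_i$ is the push-sum correction [14], [15]. For doubly stochastic weights, $v_i\equiv1$ and $z_{i,k}$ is the estimator of [7]. The network enters our bounds through a mixing constant $\kappa$, defined in Lemma 1.

**Theorem 1:** Suppose that all agents follow Algorithm 1 and $\Gamma\le1$. For every $\epsilon\in(0,\Delta/12)$ there is a constant $K$, independent of $T$, such that
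$$R_i(T)\le\sum_{k:\Delta_k>0}\frac{\Delta_k\,b_i(T)^2}{(\Delta_k-4\epsilon)^2}+K\tag{2}$$
for all $i$ and $T$. Moreover,
$$\lim_{T\to\infty}\frac{R_i(T)}{\log T}=\frac{2\sigma_i^2H}{\nu_i}.\tag{3}$$
For rewards in $[0,1]$, one can take
$$K=2M+\frac{2NM\kappa^2}{\epsilon^2}+\frac{20NM\log(6NM)}{\epsilon^4}\cdot\frac{\max_j\nu_j}{\min_j\nu_j}.$$

*Remark 1:* The condition $\Gamma\le1$ can be met without global information. Each agent may take any positive lower bound on $N$, such as $|\mathcal N_i(0)|$. On a fixed undirected graph, the degrees already used for Metropolis weights permit the larger choice
$$\nu_i=\sum_{j\in\mathcal N_i}\frac{\max\{|\mathcal N_i|,|\mathcal N_j|\}}{|\mathcal N_j|}\ \ge\ |\mathcal N_i|.\tag{4}$$
Indeed, $\sum_i\nu_i\le\sum_j\sum_{i\in\mathcal N_j}N/|\mathcal N_j|=N^2$. The center of a star then has gain $1+N(N-1)/2$. If $N$ is known, all agents can take $\nu_i=N$ on any admissible graph sequence. □

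Call an algorithm *consistent* if $R_i(T)=o(T^p)$ for all $i$, all $p>0$, and all Gaussian instances with the given variances.

**Theorem 2:** Suppose that the rewards are Gaussian with variances $\sigma_i^2$.

(a) If a consistent algorithm, possibly centralized, achieves gains $\nu_1,\dots,\nu_N$ on some instance, then $\Gamma\le1$.

(b) If Algorithm 1 is run with $\Gamma>1$ and the optimal arm is unique, then every agent has
$$R_i(T)=T^{\,1-1/\Gamma+o(1)}.$$

*Remark 2:* Call an algorithm *synchronized* if $R_i(T)-R_j(T)=o(\log T)$ for all $i,j$. This holds whenever the counts stay within a constant of each other. By Theorem 2(a), the common regret coefficient of a consistent synchronized algorithm is at least $2H\sum_j\sigma_j^2/N^2$.

With equal variances, a synchronized algorithm thus gives no agent a gain above $N$. Algorithm 1 can give a chosen agent any gain below $N^2$. For example, it can give one agent $N^2/2$ and every other agent $N/2$.

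With unequal variances, synchronization also increases the total regret. Its coefficient is at least $2H\cdot\frac1N\sum_j\sigma_j^2$, whereas $\nu_i=N^2\sigma_i/\sum_j\sigma_j$ gives $2H(\frac1N\sum_j\sigma_j)^2$. The ratio approaches $N$ when one variance dominates. □

When equal counts are wanted, the index rule produces them approximately without being told to.

**Theorem 3:** Suppose that rewards lie in $[0,1]$ and all agents follow Algorithm 1 with the same parameter $\nu$. Write $b=b_i$ and $V=6\kappa NML(T)$. On every sample path, for all $i,j,k$ and $t\le T$,
$$\Big(\sqrt{n_{i,k}(t)}-\sqrt{n_{j,k}(t)}\Big)^2\le V\sqrt{\min\{n_{i,k}(t),n_{j,k}(t)\}}.\tag{5}$$
If $\nu\le N$, then for all values of the means,
$$R_i(T)\le4b(T)\sqrt{MT}+8b(T)\sqrt V\,(NM)^{3/4}T^{1/4}+3V.\tag{6}$$

*Remark 3:* For $\nu=N$ and a fixed network, (6) is $(2\sqrt2+o(1))\sqrt{MT\log T/N}$. Homogeneous instances already force regret of order $\sqrt{MT/N}$ on some agent, by the usual minimax bound for $NT$ pulls [3].

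Our optimality claims concern large $T$. The term $h$ in (1) does not shrink with $\nu_i$, so the full gain appears in (2) only when $\log T$ is large compared with $\nu_i\log\log T$. At shorter horizons, algorithms that know $T$ and the network may do better. □

## IV. Analysis

Define the exact network estimate and the consensus error by
$$\bar z_k(t)=\frac1N\sum_j\bar x_{j,k}(t),\qquad e(t)=\max_{i,k}|z_{i,k}(t)-\bar z_k(t)|.$$
The Decision Making step implies that, for every agent $j$ and arm $r$,
$$\bar z_r(t)+C_{j,r}(t)\le\bar z_{a_j}(t)+C_{j,a_j}(t)+2e(t).\tag{7}$$
Here and below, $a_j$ abbreviates $a_j(t+1)$.

If $\Sigma_m$ are the partial sums of independent centered $\sigma^2$ sub-Gaussian variables, then for $x>0$,
$$\mathbf P\Big(\max_{m\le n}|\Sigma_m|\ge x\Big)\le2e^{-x^2/(2n\sigma^2)},\qquad
\mathbf P\big(\exists m\ge n:|\Sigma_m|\ge mx\big)\le2e^{-nx^2/(2\sigma^2)}.\tag{8}$$
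Both follow from the maximal inequality for the supermartingale $\exp(\lambda\Sigma_m-m\lambda^2\sigma^2/2)$.

### A. Estimation Errors

Set $\bar x_{i,k}(-1)=\hat\mu_{i,k}(0)=0$ and
$$u(t)=\max_{i,k}|\bar x_{i,k}(t)-\bar x_{i,k}(t-1)|.$$
The first lemma is a standard perturbation bound for push-sum; compare [15].

**Lemma 1:** There are constants $\kappa_s\ge0$, depending only on the weight sequence, such that $\kappa=\sum_{s\ge0}\kappa_s\in[1,\infty)$ and
$$e(t)\le\sum_{s=0}^t\kappa_{t-s}u(s).\tag{9}$$
For every $\epsilon>0$, the number $B$ of times at which $e(t)>\epsilon$ has finite mean. For rewards in $[0,1]$,
$$B\le\frac{2NM\kappa^2}{\epsilon^2},\qquad \sum_{t<T}e(t)\le2\kappa NML(T).\tag{10}$$

*Proof:* Let $p=(N-1)l$ and $q=w^p$. The set of agents reached from a given agent grows in every $l$ steps until it contains all agents. Hence any product of $p$ consecutive weight matrices has all entries at least $q$, and it contracts zero-sum vectors in $\ell_1$ by the factor $1-Nq$. Each single matrix is nonexpansive in $\ell_1$. Also $\sum_iv_i(t)=N$ and $v_i(t)\ge q$, where for $t<p$ we use the self-arcs.

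Fix $k$, stack the agents' variables into vectors, and put $d(t)=y_k(t)-\bar z_k(t)v(t)$. Then $d(0)=g(0)$ and
$$d(t+1)=W(t)d(t)+g(t+1),\tag{11}$$
where
$$g(t)=\bar x_k(t)-\bar x_k(t-1)-\big(\bar z_k(t)-\bar z_k(t-1)\big)v(t).$$
The vector $g(t)$ has zero sum and $\|g(t)\|_1\le2Nu(t)$. Since $z_{i,k}-\bar z_k=d_i/v_i$, inequality (9) holds with $\kappa_s=(2N/q)(1-Nq)^{\lfloor s/p\rfloor}$.

By Young's convolution inequality,
$$\epsilon^2B\le\sum_te(t)^2\le\kappa^2\sum_tu(t)^2\le\kappa^2\sum_{i,k}\sum_{n\ge1}\big(\hat\mu_{i,k}(n)-\hat\mu_{i,k}(n-1)\big)^2 .$$
The $n$th term has mean $O(n^{-2})$, so $\mathbf E(B)<\infty$. For rewards in $[0,1]$, the $n$th increment is at most $1/n$ in absolute value. This gives the bound on $B$. It also gives $\sum_{t<T}u(t)\le NM(1+\log T)\le 2NML(T)$, which with (9) completes (10). ■

For a fixed symmetric $W$ whose second largest eigenvalue modulus is $\rho_2$, taking Euclidean norms in (11) allows $\kappa=\sqrt N/(1-\rho_2)$.

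Without synchronization, an agent's own width need not cover the error in $\bar z_k$. The largest width in the network does cover it, however unequal the counts are. Define the event
$$\mathcal C(t)=\Big\{|\bar z_k(t)-\mu_k|\le\max_jC_{j,k}(t)\ \text{ for all }k\Big\}.$$
The next proof starts with the usual peeling argument [16]. Related inequalities for several adaptively sampled means appear in [17].

**Lemma 2:** For every $\Gamma>0$ and $t\ge0$,
$$\mathbf P(\mathcal C(t)^c)\le M\big((t+3)L(t)^2\big)^{-1/\Gamma}.$$
If $\Gamma\le1$, the expected number of times at which $\mathcal C(t)$ fails is at most $2M$.

*Proof:* Fix $k$ and $t$, and omit the argument $t$. The variables
$$\xi_j=\max_{1\le n\le t+1}\frac{\sqrt n\,|\hat\mu_{j,k}(n)-\mu_{j,k}|}{\sigma_j}$$
are independent. Put $\eta=1+1/L\le2$. Since $\log\eta\ge1/(2L)$, at most $3L^2$ intervals $[\eta^s,\eta^{s+1})$ cover $[1,t+1]$. Applying (8) to each interval gives
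$$\mathbf P(\xi_j\ge x)\le Je^{-x^2/(2\eta)},\qquad J=6L^2 .$$

Hence $\xi_j$ is stochastically dominated by $\sqrt{\eta(2\log J+\|\mathbf g\|_2^2)}$, where $\mathbf g$ is standard Gaussian in $\mathbb R^2$. This function of $\mathbf g$ is $\sqrt\eta$-Lipschitz, and its mean is at most $\sqrt{2\eta\log(eJ)}\le h$. An $A$-Lipschitz function of a standard Gaussian vector is $A^2$ sub-Gaussian [18, Theorem 5.5]. Therefore
$$\mathbf E(e^{\lambda\xi_j})\le e^{\lambda h+\eta\lambda^2/2},\qquad\lambda\ge0.\tag{12}$$

Let $c(x)=(x^{-1/2}+h)^{-1}$ and $c_j=\sigma_j/b_j=c(\nu_j/(2f))$. Whatever the counts are,
$$|\bar z_k-\mu_k|\le\frac1N\sum_j\frac{\sigma_j\xi_j}{\sqrt{n_{j,k}}}\le\Big(\max_jC_{j,k}\Big)\cdot\frac1N\sum_jc_j\xi_j .$$
The function $c(x)^2$ is concave, since its derivative is $(1+h\sqrt x)^{-3}$. With $\bar c=c(N\Gamma/(2f))$, Jensen's inequality gives $\frac1N\sum_jc_j^2\le\bar c^2$, and hence also $\frac1N\sum_jc_j\le\bar c$. By (12) and Chernoff's bound,
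$$\mathbf P\Big(\frac1N\sum_jc_j\xi_j>1\Big)\le\exp\Big(-\frac{N(1/\bar c-h)^2}{2\eta}\Big)=\exp\Big(-\frac f{\eta\Gamma}\Big).$$
Now use $f/\eta\ge L+2\log L$ and sum over the arms. The last assertion follows from $\sum_{n\ge3}1/(n\log^2n)<2$. ■

### B. Regret Bound

Define
$$\omega(t)=\max_jC_{j,a_j}(t),\qquad D_i(t)=\max_j\big\{C_{j,a_j}(t)-C_{i,a_j}(t)\big\}.$$
The next lemma replaces the catch-up rule. It bounds each agent's loss using only the widths of arms that are currently being pulled.

**Lemma 3:** On $\mathcal C(t)$, every agent $i$ satisfies
$$\Delta_{a_i}\le2C_{i,a_i}(t)+2D_i(t)+8e(t)\le4\omega(t)+8e(t).$$

*Proof:* Omit $t$. Let $k=a_i$ and $\Theta=C_{i,k}+D_i+4e$. Apply (7) first to agent $j$ and arm $r$, and then to agent $i$ and arm $a_j$. This gives
$$\bar z_r+C_{j,r}\le\bar z_k+C_{i,k}+(C_{j,a_j}-C_{i,a_j})+4e\le\bar z_k+\Theta$$
for all $j$ and $r$. Taking $r=1$ and maximizing over $j$ gives $\mu_1\le\bar z_k+\Theta$. Taking $r=k$ gives $\max_jC_{j,k}\le\Theta$, and hence $\bar z_k\le\mu_k+\Theta$. Thus $\Delta_k\le2\Theta$. ■

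Each agent pulls a given arm at a given count at most once. Consequently,
$$\#\{t<T:\omega(t)>\epsilon\}\le\frac{NM}{\epsilon^2}\max_{j,\ t<T}b_j(t)^2.\tag{13}$$
When $\Gamma\le1$, this and Lemmas 1–3 already give logarithmic regret. To obtain each agent's exact coefficient, we use them only during an initial period.

Fix $\epsilon\in(0,\Delta/12)$. Let $S$ be the least positive integer such that $|\hat\mu_{j,k}(n)-\mu_{j,k}|\le\epsilon$ for all $j,k$ and $n\ge S$. Put
$$Y=\sup_{j,k,n}|\hat\mu_{j,k}(n)|,\qquad G=16S(Y+\epsilon)^2,\qquad t_1=\min\{t:\min_jb_j(t)^2\ge G\}.$$
By (8), $S$ has an exponential tail and $Y$ has a Gaussian tail. So $\mathbf E(G)<\infty$, and $t_1<\infty$ almost surely. Let $\chi=\sup_{i,j,t}b_i(t)^2/b_j(t)^2$, which is finite.

Call a time $t$ *exceptional* in any of the following cases:

1. $e(t)>\epsilon$.
2. $t<t_1$, and either $\mathcal C(t)$ fails or $\omega(t)>\epsilon$.
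3. $t\ge t_1$, $e(t)\le\epsilon$, and $n_{j,r}(t)<S$ for some $j,r$.

**Lemma 4:** The number $Z$ of exceptional times satisfies
$$Z\le B+\#\{t<t_1:\mathcal C(t)\text{ fails}\}+\frac{NM\chi G}{\epsilon^2}+4NMS.\tag{14}$$
If $\Delta_k>0$, agent $i$ selects arm $k$ at no more than $b_i(T)^2/(\Delta_k-4\epsilon)^2$ nonexceptional times $t<T$.

*Proof:* Case 1 contributes $B$. For $t<t_1$ we have $\max_jb_j(t)^2\le\chi G$, so (13) handles case 2.

In case 3, $C_{j,r}(t)\ge4(Y+\epsilon)$, and all estimates have absolute value at most $Y+\epsilon$. The Decision Making step gives
$$C_{j,a_j}(t)\ge C_{j,r}(t)-2(Y+\epsilon)\ge C_{j,r}(t)/2.$$
Thus agent $j$ pulls an arm with $n_{j,a_j}(t)\le4n_{j,r}(t)<4S$. There are at most $4NMS$ such pulls, which proves (14).

At a nonexceptional time $t<t_1$, Lemma 3 gives $\Delta_{a_i}\le12\epsilon<\Delta$, so the selected arm is optimal. At a nonexceptional time $t\ge t_1$, all counts are at least $S$, and therefore
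$$|z_{i,r}(t)-\mu_r|\le2\epsilon\quad\text{for all }i,r.\tag{15}$$
Selecting $k$ then requires $C_{i,k}(t)\ge\Delta_k-4\epsilon$. This implies $n_{i,k}(t)\le b_i(T)^2/(\Delta_k-4\epsilon)^2$. ■

**Lemma 5:** For every $\Gamma>0$, every $i$, and every $k$ with $\Delta_k>0$,
$$\frac{n_{i,k}(T)}{\log T}\to\frac{2\sigma_i^2}{\nu_i\Delta_k^2}\quad\text{almost surely.}$$

*Proof:* The second term in (14) is at most $t_1$, so $Z<\infty$ almost surely for every $\Gamma$. Lemma 4 gives
$$n_{i,k}(T)\le1+Z+\frac{b_i(T)^2}{(\Delta_k-4\epsilon)^2}.$$

By (13), for all large $T$ there is a nonexceptional $t\in[T/2,T)$ with $t\ge t_1$ and $\omega(t)\le\epsilon$. At that time, (15) yields
$$\mu_k-2\epsilon+C_{i,k}(t)\le z_{i,a_i}(t)+C_{i,a_i}(t)\le\mu_1+3\epsilon.$$
Hence $n_{i,k}(T)\ge b_i(T/2)^2/(\Delta_k+5\epsilon)^2$. Divide both bounds by $\log T$, let $T\to\infty$, and then let $\epsilon\to0$ along a sequence. ■

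**Proof of Theorem 1:** When $\Gamma\le1$, Lemmas 1 and 2 show that the right side of (14) has finite mean. Lemma 4 gives (2) with $K=\Delta_M\mathbf E(Z)$. Since $\epsilon$ is arbitrary, this proves the upper bound in (3). The lower bound follows from Lemma 5 and Fatou's lemma.

For rewards in $[0,1]$, we have $\Delta_M\le1$, $G\le19S$, and $\chi\le\max_j\nu_j/\min_j\nu_j$. By (8),
$$\mathbf E(S)\le1+\int_0^\infty\min\{1,2NMe^{-2\epsilon^2x}\}\,dx\le\frac{\log(6NM)}{\epsilon^2}.$$
The last two terms of (14) sum to at most $20NM\chi S/\epsilon^2$. With (10) and Lemma 2, this gives the stated $K$. ■

*Remark 4:* The proofs of (2) and of the limit $R_i(T)/b_i(T)^2\to H$ use only three properties:

- The $b_i$ are nondecreasing, satisfy $b_i^2\le\chi b_j^2$, and have $b_i(t)^2/\log t$ converging to positive limits.
- The probabilities $\mathbf P(\mathcal C(t)^c)$ are summable.
- $\mathbf E(B)<\infty$ for every $\epsilon$.

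Thus (2) and (3) also hold on the random networks of [6], [11]. Suppose that the $W(t)$ are i.i.d., doubly stochastic and independent of the rewards, with $\rho^2=\|\mathbf E(W^\top W)-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$. By (11),
$$\big(\mathbf E\|d(t+1)\|_2^2\big)^{1/2}\le\rho\big(\mathbf E\|d(t)\|_2^2\big)^{1/2}+\big(N\,\mathbf E\,u(t+1)^2\big)^{1/2}.$$
Young's inequality again gives $\sum_t\mathbf E\,e(t)^2<\infty$. □

### C. Sharpness of the Threshold

For $\lambda>0$, define the shifts $\lambda_j=\lambda\nu_j/(N\Gamma)$. They satisfy
$$\frac1N\sum_j\lambda_j=\lambda,\qquad\sum_j\frac{\lambda_j^2}{\nu_j}=\frac{\lambda^2}\Gamma.\tag{16}$$
Part (a) raises a suboptimal arm by these shifts, as in [1], [13]. Part (b) lowers the optimal arm, following the single-agent argument of Fan and Glynn [19].

**Proof of Theorem 2:**

*Part (a):* Fix $\delta>0$ and a suboptimal arm $k$. Let $\mathbf P'$ be the law obtained by increasing each $\mu_{j,k}$ by $\lambda_j$, where $\lambda=(1+\delta)\Delta_k$. Under $\mathbf P'$, arm $k$ is the unique optimal arm.

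For $A=\{n_{1,k}(T)>T/2\}$, consistency and Markov's inequality give $\mathbf P(A)+\mathbf P'(A^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-I}$, where $I$ is the relative entropy between the two laws of the history [3, Theorem 14.2]. By the chain rule,
$$I=\sum_j\mathbf E(n_{j,k}(T))\frac{\lambda_j^2}{2\sigma_j^2}\ge(1-o(1))\log T.$$
Dividing by $\Delta_k$ and summing over the suboptimal arms gives
$$(1+\delta)^2\sum_j\frac{\nu_j^2}{N^2\Gamma^2}\cdot\frac{R_j(T)}{2\sigma_j^2}\ge(H-o(1))\log T.$$
The assumed gains bound the left side by $((1+\delta)^2H/\Gamma+o(1))\log T$. Thus $\Gamma\le(1+\delta)^2$ for every $\delta>0$.

*Part (b):* Fix $\epsilon<\Delta/12$. By Lemma 3, a suboptimal pull requires that $\mathcal C(t)$ fails, or $e(t)>\epsilon$, or $\omega(t)>\epsilon$. Lemmas 1 and 2 and (13) therefore give $R_i(T)=O(T^{1-1/\Gamma})$.

For the lower bound, fix $\lambda>\Delta_2$ and $\delta>0$. Let $\mathbf P'$ be the law obtained by decreasing each $\mu_{j,1}$ by $\lambda_j$. Arm 1 then has gap $\lambda-\Delta_2$. Put
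$$s_j=\left\lceil\frac{2(1+\delta)\sigma_j^2\log T}{\nu_j(\lambda-\Delta_2)^2}\right\rceil,\qquad A_T=\{n_{j,1}(T)\le s_j\text{ for all }j\}.$$
Lemma 5 gives $\mathbf P'(A_T)\to1$.

The event $A_T$ is determined by the first $s_j$ rewards of arm 1 at each agent $j$ and by the reward sequences of the other arms. Let $\Lambda_T$ be the log-likelihood ratio of $\mathbf P'$ to $\mathbf P$ for these variables. Under $\mathbf P'$ it is Gaussian with mean $I_T=\sum_js_j\lambda_j^2/(2\sigma_j^2)$ and variance $2I_T$. Hence, for large $T$,
$$\mathbf P(A_T)\ge e^{-(1+\delta)I_T}\,\mathbf P'\big(A_T,\ \Lambda_T\le(1+\delta)I_T\big)\ge\tfrac12e^{-(1+\delta)I_T}.$$
Since $R_i(T)\ge\Delta_2(T-s_i)\mathbf P(A_T)$, it follows from (16) that
$$\liminf_{T\to\infty}\frac{\log R_i(T)}{\log T}\ge1-\frac{(1+\delta)^2\lambda^2}{\Gamma(\lambda-\Delta_2)^2}.$$
Let $\delta\to0$ and $\lambda\to\infty$. ■

### D. Self-Synchronization

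We compare two agents through a potential that can grow only through consensus error and rounding. The idea is analogous to $L^1$ contraction for order-preserving maps [20].

**Proof of Theorem 3:** For $x,y\ge1$, let
$$\phi(x,y)=\frac{(\sqrt x-\sqrt y)_+^2}{\sqrt y},\qquad\psi(x,y)=\big(y^{-1/2}-x^{-1/2}\big)_+ .$$
The function $\phi$ is continuously differentiable, with
$$\partial_x\phi=\psi,\qquad\partial_y\phi=-\frac{(x-y)_+}{2y^{3/2}}\le-\psi.\tag{17}$$
The inequality follows from the convexity of $x^{-1/2}$.

Fix $i,j$ and put $\Psi(t)=\sum_k\phi(n_{i,k}(t),n_{j,k}(t))$, so that $\Psi(0)=0$. At time $t$, let $k=a_i$ and $r=a_j$. Adding (7) for the pairs $(i,r)$ and $(j,k)$ gives
$$C_{j,k}-C_{i,k}\le C_{j,r}-C_{i,r}+4e(t).$$
Dividing by $b(t)$ and taking positive parts,
$$\psi(n_{i,k},n_{j,k})\le\psi(n_{i,r},n_{j,r})+\frac{4e(t)}{b(t)}.\tag{18}$$

Interpolate the counts linearly between $t$ and $t+1$. The function $\psi$ is nondecreasing in $x$ and nonincreasing in $y$. With $\theta(n)=n^{-1/2}-(n+1)^{-1/2}$, (17) and (18) give
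$$\begin{aligned}
\Psi(t+1)-\Psi(t)&\le\psi(n_{i,k}+1,n_{j,k})-\psi(n_{i,r},n_{j,r}+1)\\
&\le\frac{4e(t)}{b(t)}+\theta(n_{i,k})+\theta(n_{j,r}).
\end{aligned}$$
This also holds when $k=r$. The $\theta$ terms telescope to at most $2M$ in total. Since $b(t)\ge h(t)/2>1.7$, (10) gives $\Psi(t)\le V$ for $t\le T$. Using this for both orders of $i$ and $j$ proves (5).

By (5),
$$D_i(t)\le b(T)\sqrt V\,\Big(\min_jn_{j,a_j}(t)\Big)^{-3/4}.$$
The minimum takes any given value at most $NM$ times. Its $s$th smallest value over $t<T$ is therefore at least $s/(NM)$, and
$$\sum_{t<T}D_i(t)\le4b(T)\sqrt V\,(NM)^{3/4}T^{1/4}.$$
Similarly, $n_{i,a_i}(t)$ takes each value at most $M$ times, so $\sum_{t<T}C_{i,a_i}(t)\le2b(T)\sqrt{MT}$.

Now sum the first inequality of Lemma 3. The consensus errors contribute at most $16\kappa NML(T)$. For $\nu\le N$, failures of $\mathcal C(t)$ contribute at most $2M$ in expectation. These two terms total at most $3V$, which proves (6). ■

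## V. An Example

We illustrate the cost of the catch-up rule on an instance that needs no simulation. In the algorithm of [7], each agent maintains
$$m_{i,k}(t+1)=\max\big\{n_{i,k}(t+1),\ \max_{j\in\mathcal N_i}m_{j,k}(t)\big\},\qquad m_{i,k}(0)=1.$$
Say that arm $k$ *lags* at agent $i$ if $n_{i,k}(t)\le m_{i,k}(t)-M$. The agent pulls a lagging arm if there is one. Otherwise it maximizes $z_{i,k}(t)$ plus the width
$$(1+\beta_i)\sqrt{\frac{3\log t}{|\mathcal N_i|\,n_{i,k}(t)}},\qquad \beta_i>0,\tag{19}$$
with a nonnegative correction that vanishes uniformly as $t\to\infty$.

**Proposition 1:** Let the graph be a fixed undirected star. Let there be two arms, which always pay $1$ and $0$, respectively, to every agent. Under the algorithm of [7], the center $o$ satisfies
$$\liminf_{T\to\infty}\frac{R_o(T)}{\log T}\ge\frac32.$$

*Proof:* All estimates are exact at all times. Write $x_j=n_{j,2}$. We have $m_{j,1}\le\max_in_{i,1}$ and $n_{j,1}+x_j=t+2$. So arm 1 can lag at $j$ only if some agent $i$ has $x_i\le x_j-2$.

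Fix $0<c<3/2$, take $T$ large, and suppose that $x_o(T)\le c\log T$. Then $[T/2,T]$ contains an interval of more than $c\log T+5$ steps on which $x_o$ has a constant value $x$.

On this interval, consider any leaf whose count is smallest among the leaves and is at most $x+1$. Arm 1 does not lag there. Since the leaf has $|\mathcal N_j|=2$, its index for arm 2 is at least $\sqrt{3/(2c)}-o(1)$, while its index for arm 1 is $1+o(1)$. It therefore pulls arm 2, whether or not arm 2 lags.

After at most $x+1$ steps, every leaf has count at least $x+2$. One step later, arm 2 lags at the center and arm 1 does not. The center must then pull arm 2, a contradiction. ■

Theorem 1 of [7] asserts the upper bound $12(1+\beta_o)^4/N$ for this coefficient, and so fails when $N>8(1+\beta_o)^4$. Part B of its proof bounds every other agent's voluntary pulls from the time at which agent $i$ reaches its own sampling threshold. Agents of smaller degree have larger thresholds, and they go on exploring after that time.

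Now delete the catch-up rule and change nothing else. The widths (19) eventually exceed (1) with $\nu_i=|\mathcal N_i|$ and $\sigma_i=1/2$, so the probabilities $\mathbf P(\mathcal C(t)^c)$ are summable. The vanishing correction can be absorbed in $e(t)$. By Remark 4, in the fixed-graph setting of [7],
$$\lim_{T\to\infty}\frac{R_i(T)}{\log T}=\frac{3(1+\beta_i)^2H}{|\mathcal N_i|},$$
which is below the coefficient asserted there. With Algorithm 1 and the local choice (4), the center's coefficient in the example falls further, to $1/(N^2-N+2)$.

## VI. Conclusion

Distributed bandits with heterogeneous rewards need no rule to equalize sample counts. Averaging combined with local UCB decisions achieves every gain vector with $\sum_i\nu_i\le N^2$, and for Gaussian rewards no consistent algorithm achieves any other. Two questions remain. One is whether a similarly simple rule attains the exact constants for other reward families, such as Bernoulli rewards. The other is whether the term $h$ in (1) can be made to shrink with the gain while the additive constant stays polynomial.

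## References

[1] T.L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[4] P. Landgren, V. Srivastava, and N.E. Leonard. On distributed cooperative decision-making in multiarmed bandits. In *European Control Conference*, 2016.

[5] D. Martínez-Rubio, V. Kanade, and P. Rebeschini. Decentralized cooperative stochastic bandits. In *NeurIPS*, 2019.

[6] Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 5(1), 2021.

[7] J. Zhu and J. Liu. Distributed multi-armed bandits. *IEEE Transactions on Automatic Control*, 68(5), 2023.

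[8] M. Xu and D. Klabjan. Decentralized randomly distributed multi-agent multi-armed bandit with heterogeneous rewards. In *NeurIPS*, 2023.

[9] X. Wang and M. Xu. Multi-agent multi-armed bandit with fully heavy-tailed dynamics. arXiv:2501.19239, 2025.

[10] H. Zhang et al. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. In *UAI*, 2025.

[11] J. Liu, H. Qiu, L. Yang, and M. Xu. Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811, 2025.

[12] Z. Peng. Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824, 2026.

[13] C. Réda, S. Vakili, and E. Kaufmann. Near-optimal collaborative learning in bandits. In *NeurIPS*, 2022.

[14] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *FOCS*, 2003.

[15] A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Transactions on Automatic Control*, 60(3):601–615, 2015.

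[16] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

[17] E. Kaufmann and W.M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Machine Learning Research*, 22, 2021.

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] L. Fan and P.W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

[20] M.G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78(3):385–390, 1980.
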